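# Converse Comparison Theorems for Uniform Input-to-State Stability of Time-Varying Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mancilla-Aguilar and Haimovich proved that a family of impulsive systems is weakly or strongly input-to-state stable (ISS) in two measures if it has Lyapunov functions dominated by uniformly asymptotically stable scalar systems without inputs. We weaken the hypotheses of this theorem, strengthen its conclusion, and prove converses. The systems are finite-dimensional, with Carathéodory flow maps, continuous jump maps, continuous measures and no dwell-time restriction. Suppose that the convexified systems have no finite escape time, and that the flow maps are locally Lipschitz or the initial measure is proper. Then Lyapunov functions that are locally Lipschitz away from their zeros exist if and only if the convexified family is ISS with fading memory. If they may also depend on a bound for the input, they exist if and only if the convexified family is ISS. For standard ISS of an arbitrary family of locally Lipschitz systems, the original hypotheses are necessary exactly as stated. Examples show that neither fading memory nor convexification can be omitted in general.

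## I. Introduction

The state of an impulsive system follows a differential equation, except at prescribed instants at which it is reset. Input-to-state stability (ISS) [2] bounds this state by a decaying function of the initial condition and a function of the input amplitude. The property is called *weak* when the decay is measured in elapsed time, and *strong* when each jump also contributes to it. Sufficient conditions that combine a Lyapunov function with a restriction on the impulse frequency are given in [3]–[5].

Mancilla-Aguilar and Haimovich [1, Theorem 3.1] derived many such conditions from one comparison principle. It applies to arbitrary families of time-varying systems, switched ones included, and to stability in two measures. They left open whether its hypotheses are necessary.

Converse theorems are available in other settings. Sontag and Wang [6] treated locally Lipschitz differential equations; see [7] for the time-varying case. Cai and Teel [8] treated time-invariant hybrid systems under a convexity assumption. The closest result to ours is due to Bachmann and coauthors [9, Theorem 2], and is applied in [10] to a fixed switching signal. It covers weak ISS, in one measure, of a single impulsive system on a Banach space. The flow nonlinearity must be continuous between impulses and Lipschitz on bounded sets uniformly in time, and the jump maps must be Lipschitz on bounded sets. More recently, [11] gave a converse for abstract systems with Lipschitz continuous flow, and [12] gave converses for exponential stability of linear impulsive systems.

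For nonimpulsive systems, converses involving two measures appear in [13] without inputs, in [14] for input-to-output stability with bounded states, and in [15] in discrete time. Measurable time dependence is studied in [16].

In this paper we determine what the comparison principle of [1] characterizes. We work in finite dimensions, with Carathéodory flow maps and with continuous jump maps and measures. Each result holds in both the weak and the strong sense.

- The hypotheses of [1] imply more than ISS in two measures. The estimate survives convexification of the velocities, and the effect of past inputs fades uniformly. Conversely, this stronger property yields Lyapunov functions that are smooth away from their zeros, with linear comparison systems. The converse assumes no finite escape time, and Lipschitz flow maps or a proper initial measure (Theorem 3.2).
- Allowing the Lyapunov function to depend on a bound for the input gives a strictly more general criterion. Under the same assumptions, it is equivalent to ISS in two measures of the convexified family (Theorem 3.2 and Example 1).
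- For standard ISS, the unmodified hypotheses of [1] are necessary for every family of locally Lipschitz systems, with no uniformity of the Lipschitz constants. They are also necessary for countable families with convex velocity sets, with no Lipschitz or uniqueness assumption (Theorem 4.1). They can fail for a continuous ISS system that is neither Lipschitz nor convex (Example 3).

Fading-memory estimates are not new. Grüne [17] introduced one for differential equations, proved its equivalence with ISS and characterized it by Lyapunov functions; see [18] for systems with outputs. Our construction also borrows several ideas. It starts from two semicontinuous functions that are analogues of the available storage and required supply of [19], using the surplus in decay rate as in [13]. A continuous function is inserted between them, in the manner of the separation theorems for ordered spaces [20], [21]. The insertion uses penalized pseudo-orbits, as in [22].

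Section II defines the stability properties. Section III contains the main result, and Section IV treats standard ISS. The longer proofs are collected in Section V, and Section VI concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $B_r$ is the closed ball of radius $r$ about the origin, and $\operatorname{co}$ is the convex hull. $\mathcal K_\infty$ is the set of increasing homeomorphisms of $\mathbb R_{\ge0}$. We write $\beta\in\mathcal{KL}$ if $\beta(\cdot,s)\in\mathcal K_\infty$ for each $s$ and $\beta(r,\cdot)$ decreases to zero for each $r$. Upper and lower semicontinuous are abbreviated usc and lsc. A Carathéodory function is measurable in time, continuous in its other arguments, and bounded on compact sets by an integrable function of time.

## II. Stability of Impulsive Systems and of Their Relaxations

### A. Systems and families

An impulsive system $\Sigma=(\gamma,f,g)$ is given by
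$$
\dot x(t)=f(t,x(t),u(t))\quad(t\notin\gamma),\qquad x(t)=x(t^-)+g(t,x(t^-),u(t))\quad(t\in\gamma).\tag{1}
$$
Here $x(t)\in\mathbb R^n$, and $u:\mathbb R_{\ge0}\to\mathbb R^m$ is measurable and locally essentially bounded. The set $\gamma=\{\tau_1<\tau_2<\cdots\}\subset(0,\infty)$ has no finite limit point. We put $\tau_0=0$, and $\tau_{N+1}=\infty$ if $\gamma$ has $N<\infty$ elements. The sets
$$X_k=\{(t,\xi)\in\mathbb R\times\mathbb R^n:\tau_k\le t\le\tau_{k+1}\}$$
are called *strips*.

A solution on $[t_0,T)$ is right-continuous and locally absolutely continuous between impulses. It satisfies the differential equation almost everywhere and the jump equation on $\gamma\cap(t_0,T)$. Solutions need not be unique.

We consider a family $\Sigma_\Lambda=\{(\gamma_\lambda,f_\lambda,g_\lambda)\}_{\lambda\in\Lambda}$ and two measures $h^o,h:\mathbb R_{\ge0}\times\mathbb R^n\to\mathbb R_{\ge0}$. The index $\lambda$ is omitted when it is fixed. The following assumption is in force throughout.

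**Assumption 1.** The measures $h^o,h$ are continuous. For each $\lambda$, $f_\lambda$ is a Carathéodory function, and $g_\lambda(\tau,\cdot,\cdot)$ is continuous for every $\tau\in\gamma_\lambda$.

We call $f$ *Lipschitz* if for each $R$ there is a locally integrable $\ell$ with
$$|f(t,\xi,\mu)-f(t,\xi',\mu)|\le\ell(t)|\xi-\xi'|\qquad\text{for }|\xi|,|\xi'|,|\mu|\le R.$$
We call $f$ *convex* if all the sets $f(t,\xi,B_r)$ are convex. This holds, for instance, when $f$ is affine in the input.

The *relaxation* of (1) is
$$
\dot x(t)\in\operatorname{co}f(t,x(t),B_{w(t)})\quad(t\notin\gamma),\qquad x(t)\in x(t^-)+g(t,x(t^-),B_{w(t)})\quad(t\in\gamma),\tag{2}
$$
where $w\ge0$ is a scalar input. Every solution of (1) solves (2) with $w=|u|$. The family of relaxations is denoted by $\Sigma_\Lambda^{\rm co}$.

### B. Stability definitions

Fix $\nu=0$ for the weak properties and $\nu=1$ for the strong ones, and set
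$$\theta_\lambda(t)=t+\nu\,\#\big(\gamma_\lambda\cap(0,t]\big).$$
Let $\|w\|_I$ be the larger of $\operatorname{ess\,sup}_Iw$ and $\sup_{\gamma_\lambda\cap I}w$, with empty suprema equal to zero.

**Definition 2.1.** The family $\Sigma_\Lambda$ is *$(h^o,h)$-ISS* if there are $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$ such that every solution of every member satisfies
$$
h(t,x(t))\le\max\Big\{\beta\big(h^o(t_0,x(t_0)),\theta(t)-\theta(t_0)\big),\ \rho(\|w\|_{(t_0,t]})\Big\},\tag{3}
$$
where $w=|u|$. It is *$(h^o,h)$-ISS with fading memory* if, for some $\beta\in\mathcal{KL}$, all these solutions satisfy
$$
h(t,x(t))\le\max\Big\{\beta\big(h^o(t_0,x(t_0)),\theta(t)-\theta(t_0)\big),\ \sup_{t_0\le s\le t}\beta\big(\|w\|_{(s,t]},\theta(t)-\theta(s)\big)\Big\}.\tag{4}
$$
The same definitions apply to $\Sigma^{\rm co}_\Lambda$, using the solutions of (2). When $h^o=h=|\xi|$ we simply say ISS.

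Property (3) is that of [1], written with a maximum in place of a sum.

### C. Relationships between the properties

Clearly (4) implies (3). The converse holds when an estimate can be restarted from its own left-hand side. The next lemma is a version, for the clock $\theta$, of Grüne's observation [17].

**Lemma 2.2.** Given $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$, there is $\hat\beta\in\mathcal{KL}$, independent of $\gamma$, with the following property. If $v:[t_0,T)\to\mathbb R_{\ge0}$ and a scalar input $w$ satisfy
$$
v(t)\le\max\{\beta(v(s),\theta(t)-\theta(s)),\rho(\|w\|_{(s,t]})\}\qquad(t_0\le s\le t<T),\tag{5}
$$
then
$$
v(t)\le\max\Big\{\hat\beta(v(t_0),\theta(t)-\theta(t_0)),\ \sup_{t_0\le s\le t}\hat\beta(\|w\|_{(s,t]},\theta(t)-\theta(s))\Big\}.
$$

**Proposition 2.3.**

a) If $h^o\le\kappa\circ h$ for some $\kappa\in\mathcal K_\infty$, the two properties in Definition 2.1 are equivalent. This holds for $\Sigma_\Lambda$ and also for $\Sigma^{\rm co}_\Lambda$.

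b) If each $f_\lambda$ is Lipschitz or convex, then $\Sigma_\Lambda$ has either property if and only if $\Sigma_\Lambda^{\rm co}$ has it.

Both results are proved in Section V-A.

## III. Main Result

Let $\mathcal V_+(\gamma)$ consist of the functions $V:\mathbb R_{\ge0}\times\mathbb R^n\to\mathbb R_{\ge0}$ whose restriction to each set $[\tau_k,\tau_{k+1})\times\mathbb R^n$ extends continuously to $X_k$ and is locally Lipschitz wherever $V>0$. Put
$$D_f^+V(t,\xi,\mu)=\limsup_{s\to0^+}\frac{V(t+s,\xi+sf(t,\xi,\mu))-V(t,\xi)}{s}.$$
At points of differentiability this equals $D_fV:=\partial_tV+\nabla_\xi V\cdot f$.

**Definition 3.1.** A *Lyapunov family* assigns to each $\lambda\in\Lambda$ and each $b>0$ a function $V\in\mathcal V_+(\gamma_\lambda)$, a Carathéodory function $\varphi:\mathbb R_{\ge0}^2\to\mathbb R$, and a function $\alpha:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$. There must exist $\phi_1,\phi_2,\chi,\pi\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$, independent of $(\lambda,b)$, such that the following hold.

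- **(L1)** $\phi_1(h)\le\max\{V,\chi(b)\}$ and $V\le\phi_2(h^o)$.
- **(L2)** For almost all $t$, all $\xi$ and all $|\mu|\le b$: $D_f^+V(t,\xi,\mu)\le-\varphi(t,V(t,\xi))$ if $V(t,\xi)\ge\chi(|\mu|)$ and $V(t,\xi)>0$.
- **(L3)** For all $\tau\in\gamma$, all $\xi$ and all $|\mu|\le b$, the value $V(\tau,\xi+g(\tau,\xi,\mu))$ is at most $\alpha(\tau,V(\tau^-,\xi))$ if $V(\tau^-,\xi)\ge\chi(|\mu|)$, and at most $\pi(|\mu|)$ if $V(\tau^-,\xi)\le\chi(|\mu|)$.
- **(L4)** Every nonnegative solution of the comparison system
$$\dot z\le-\varphi(t,z)\quad(t\notin\gamma),\qquad z(t)\le\alpha(t,z(t^-))\quad(t\in\gamma)\tag{6}$$
satisfies $z(t)\le\beta(z(t_0),\theta(t)-\theta(t_0))$.

The Lyapunov family is *amplitude-free* if $V,\varphi,\alpha$ do not depend on $b$.

For an amplitude-free family, (L1) becomes $\phi_1(h)\le V\le\phi_2(h^o)$, and (L2), (L3) hold for all $\mu$. The hypotheses of [1, Theorem 3.1] ask for such a family with two further properties: $V$ is locally Lipschitz also at its zeros, and (L2) holds at every $t\notin\gamma$ without the restriction $V>0$. We refer to them as the *original hypotheses*.

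The next assumption is used only for necessity. A measure is *proper* if its sublevel sets in $[0,T]\times\mathbb R^n$ are bounded for every $T$.

**Assumption 2.** For each $\lambda$:

- i) no solution of (2) is unbounded on a bounded interval;
- ii) $f_\lambda$ is Lipschitz, or $h^o$ is proper.

If $h$ is proper, i) follows from $(h^o,h)$-ISS of $\Sigma_\Lambda^{\rm co}$. Thus Assumption 2 imposes no restriction when both measures are proper.

**Theorem 3.2.** Let Assumption 1 hold, and let $\nu\in\{0,1\}$.

a) If a Lyapunov family exists, then $\Sigma_\Lambda^{\rm co}$ is $(h^o,h)$-ISS.

b) If an amplitude-free Lyapunov family exists, then $\Sigma_\Lambda^{\rm co}$ is $(h^o,h)$-ISS with fading memory.

c) Under Assumption 2, the converses of a) and b) hold. In both, for any $\varepsilon>0$, each $V$ can be chosen of class $C^\infty$ on $\{V>0\}$ in every strip, with
$$
\varphi(t,r)=(1-\omega(t))r,\qquad\alpha(t,r)=e^{-\nu}r,\qquad\omega\ge0,\qquad\int_0^\infty\omega\le\varepsilon.\tag{7}
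$$
The function $\omega$ depends on the same indices as $V$.

Part c) rests on the following result for a single system, proved in Section V-B. Its bounds are explicit, which gives uniformity over families.

**Proposition 3.3.** Let $\Sigma$, $h^o$, $h$ satisfy Assumptions 1 and 2, and let $a_1,a_2,\chi\in\mathcal K_\infty$. Suppose that every solution of (2) satisfies
$$
a_1(h(t,x(t)))\le\max\Big\{a_2(h^o(t_0,x(t_0)))e^{-2(\theta(t)-\theta(t_0))},\ \sup_{t_0\le s\le t}\chi(\|w\|_{(s,t]})e^{-(\theta(t)-\theta(s))}\Big\}.\tag{8}
$$
Then for each $\varepsilon>0$ there are $\omega$ as in (7) and $V\in\mathcal V_+(\gamma)$, of class $C^\infty$ on $\{V>0\}$ in every strip, such that for almost all $t$, all $\tau\in\gamma$ and all $\xi,\mu$,
$$\tfrac18a_1(h)\le V\le a_2(h^o)\quad\text{everywhere},\tag{9}$$
$$D_fV(t,\xi,\mu)\le(\omega(t)-1)V(t,\xi)\quad\text{if }V(t,\xi)\ge\chi(|\mu|)\text{ and }V(t,\xi)>0,\tag{10}$$
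$$V(\tau,\xi+g(\tau,\xi,\mu))\le\max\{e^{-\nu}V(\tau^-,\xi),\chi(|\mu|)\}.\tag{11}$$

*Proof of Theorem 3.2.* Fix $\lambda$, a solution $x$ of (2), times $s\le t$ in its domain, and $b>\|w\|_{(s,t]}$. Let $V,\varphi,\alpha$ correspond to $(\lambda,b)$, and put $v(r)=V(r,x(r))$.

*Step 1: the flow inequality holds along relaxed solutions.* Let $J\subset(s,t)\setminus\gamma$ be a compact interval on which $v>\chi(b)$. In a tube around the graph of $x|_J$, the function $V$ exceeds $\chi(b)$ and has a Lipschitz constant $L$. By the theorems of Rademacher and Fubini, for almost every small $y\in\mathbb R^n$, $V$ is differentiable at $(r,x(r)+y)$ for almost all $r\in J$.

Since $\dot x(r)\in\operatorname{co}f(r,x(r),B_b)$, (L2) gives, for such $y$ and almost all $r\in J$,
$$
\frac{d}{dr}V(r,x(r)+y)\le-\varphi\big(r,V(r,x(r)+y)\big)+L\max_{|\mu|\le b}|f(r,x(r)+y,\mu)-f(r,x(r),\mu)|.
$$
Integrate over any subinterval and let $y\to0$. Dominated convergence shows that $\dot v\le-\varphi(r,v)$ almost everywhere on $J$.

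*Step 2: a bound for $v$.* This step follows [1]. Solutions of $\dot z=-\varphi(t,z)$ exist locally, in both time directions, through every positive value. Hence $r\le\beta(r,0)$. Also $\alpha(\tau,r)\le\beta(r,0)$ for $r>0$ and $\tau\in\gamma$. To see this, apply (L4) to a solution that arrives at $r$ at time $\tau^-$ and jumps to $\alpha(\tau,r)$, and let its initial time tend to $\tau$.

Put $\rho_0(b)=\max\{\pi(b),\beta(\chi(b),0)\}$ and $\rho(b)=\beta(\rho_0(b),0)$. We claim that
$$v(t)\le\max\{\beta(v(s),\theta(t)-\theta(s)),\rho(b)\}.\tag{12}$$
If $v>\chi(b)$ on $[s,t]$, then $v$ solves (6) there by Step 1 and (L3), and (12) follows.

Otherwise let $s'=\sup\{r\in[s,t]:v(r)\le\chi(b)\}$. Either $v(s')\le\chi(b)$, or $s'\in\gamma\cap(s,t]$ and $v(s'^-)\le\chi(b)$. In the latter case the two alternatives of (L3) give $v(s')\le\pi(b)$ or $v(s')\le\beta(\chi(b),0)$. Thus $v(s')\le\rho_0(b)$ in all cases. If $s'<t$, then $v>\chi(b)$ on $(s',t]$, so $v$ solves (6) on $[s',t]$. Therefore $v(t)\le\rho(b)$, and (12) is proved.

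*Step 3: parts a) and b).* Take $s=t_0$ in (12), use (L1) and $\chi\le\rho$, and let $b\downarrow\|w\|_{(t_0,t]}$. This proves a). In the amplitude-free case $v$ does not depend on $b$, so (12) gives (5). Lemma 2.2 and $\phi_1(h)\le V\le\phi_2(h^o)$ then prove b).

*Step 4: the converses.* By Sontag's lemma [23, Proposition 7], for every $\beta\in\mathcal{KL}$ there are $a_1,a_2\in\mathcal K_\infty$ with
$$a_1(\beta(r,s))\le a_2(r)e^{-2s}.\tag{13}$$
Note that (10) and (11) imply (L2) and (L3) with the rates (7), with $e^\nu\chi$ in place of $\chi$ and with $\pi=\chi$. For these rates, (L4) holds with the bound $e^\varepsilon re^{-s}$.

If (4) holds, then every member satisfies (8) with $\chi=a_2$. Proposition 3.3 gives an amplitude-free Lyapunov family.

Suppose instead that (3) holds. Given $(\lambda,b)$, replace the argument $\mu$ of $f_\lambda$ and $g_\lambda$ by its projection onto $B_b$, and replace $h$ by $h_b=\max\{h-\rho(b),0\}$. Assumptions 1 and 2 are preserved. Each relaxed solution of the new system is a relaxed solution of the old one with input at most $b$. By (3) and (13), it satisfies (8) with $h_b$ and any $\chi$.

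Apply Proposition 3.3 with $\chi=a_1\circ\rho$. The two systems agree for $|\mu|\le b$, so (L2)–(L4) hold. Since $h/2\le\max\{h_b,\rho(b)\}$, (L1) holds with $\phi_1(r)=a_1(r/2)/8$. ∎

**Remark 1.** In the proofs of a) and b), Assumption 1 enters only in Step 1. For solutions of (1), that step is immediate, because $\dot v=D_f^+V$ almost everywhere on $\{v>0\}$. Hence a) and b) hold for $\Sigma_\Lambda$ under the standing hypotheses of [1] alone, and each contains [1, Theorem 3.1].

The first example shows that a) covers systems beyond the reach of [1, Theorem 3.1]. It is a variant of an example of Sontag and Wang [14].

**Example 1.** Let $\gamma=\emptyset$, $h^o=|\xi|$, $h=|\xi_1|$ and
$$\dot x_1=\frac{u-x_1}{1+x_2^2},\qquad\dot x_2=0.$$
With $q=1+\xi_2^2$ and $y=\max\{|\xi_1|-b,0\}$, put $V_b=(qy)^q$. Then $D_fV_b\le-V_b$ whenever $y>0$ and $|\mu|\le b$. Moreover, $V_b\le(q|\xi_1|)^q$, $V_b\ge e^{-1/(ey)}$ for $y>0$, and $V_b\ge y$ for $y\ge1$. So $V_b\ge\phi(y)$ for some $\phi\in\mathcal K_\infty$, and (L1) holds with $\phi_1(r)=\phi(r/2)$ and $\chi=\phi$. The system is therefore $(h^o,h)$-ISS.

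Now take $x(0)=(1,c)$, with $u=1$ on $[0,T]$ and $u=0$ afterwards. At time $T+1+c^2$, estimate (4) would give
$$e^{-1}\le\max\{\beta(|x(0)|,T),\beta(1,1+c^2)\}.$$
Letting $T\to\infty$ and then $c\to\infty$ yields a contradiction. By b), no choice of Lyapunov function and comparison system satisfies the original hypotheses. ∘

The second example shows that the term $\omega$ in (7) is needed if $V$ is to be smooth.

**Example 2.** Let $E\subset(0,\infty)$ be open and dense, with measure at most 1. Consider $\dot x=x$ for $t\in E$ and $\dot x=-x$ otherwise, without impulses. Then $|x(t)|\le e^2e^{-(t-t_0)}|x(t_0)|$. Suppose that $V$ is $C^1$ for $\xi\ne0$ and satisfies (9) and (10) with $h^o=h=|\xi|$ and $\omega=0$. By continuity, $\partial_tV+\xi\partial_\xi V\le-V$ for all $t$ and all $\xi\neq0$. Then $V(t,e^t)$ is bounded, contrary to (9). ∘

## IV. Necessary and Sufficient Conditions for ISS

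For standard ISS, the original hypotheses can be recovered without any modification.

**Theorem 4.1.** Let Assumption 1 hold with $h^o=h=|\xi|$, and let $\nu\in\{0,1\}$.

a) Let $\Lambda$ be finite or countable. The original hypotheses can be satisfied if and only if $\Sigma^{\rm co}_\Lambda$ is ISS. In that case each $V_\lambda$ can be taken $C^\infty$ on every strip. If each $f_\lambda$ is Lipschitz or convex, these conditions are also equivalent to ISS of $\Sigma_\Lambda$.

b) Let $\Lambda$ be arbitrary. Suppose that $f_\lambda(t,\cdot,\cdot)$ and $g_\lambda(\tau,\cdot,\cdot)$ are Lipschitz on bounded sets, the constants for $f_\lambda$ being locally integrable in $t$. All constants may depend on $\lambda$ and on time. Then the original hypotheses can be satisfied if and only if $\Sigma_\Lambda$ is ISS.

*Proof.* Sufficiency follows from Theorem 3.2. For necessity, Proposition 2.3 shows that in all cases $\Sigma_\Lambda^{\rm co}$ is ISS with fading memory. Assumption 2 holds because the measures are proper.

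In (13) we may assume that $a_2(r)/r\to0$ as $r\to0$. Indeed, composing both $a_1$ and $a_2$ with $s\mapsto s\,a_2^{-1}(s)$ preserves (13) and turns $a_2(r)$ into $ra_2(r)$. Let $V_\lambda,\omega_\lambda$ be given by Proposition 3.3 with $\chi=a_2$ and $\varepsilon=1$. Each $V_\lambda$ vanishes exactly at $\xi=0$. It remains to deal with these zeros and with the exceptional times in (L2).

*The zeros in case a).* Choose smooth unbounded functions $\kappa_j$ that vanish on $[0,1/j]$ and have positive derivative on $(1/j,\infty)$. Each $\kappa_j\circ V_\lambda$ is smooth on every strip. Choose $\epsilon_j>0$ so small that the following $C^j$ norms are at most $2^{-j}$:

- that of $\epsilon_j\kappa_j$ on $[0,j]$;
- those of $\epsilon_j\kappa_j\circ V_\lambda$, for the first $j$ indices $\lambda$, on the part of each strip where $t\le j$ and $|\xi|\le j$.

Then $\kappa=\sum_j\epsilon_j\kappa_j$ is smooth, belongs to $\mathcal K_\infty$, and has positive derivative on $(0,\infty)$. Every $\kappa\circ V_\lambda$ is smooth on each strip, and its derivatives vanish at $\xi=0$.

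Compose $\phi_1,\phi_2,\chi,\pi$ with $\kappa$, and use the rates
$$\varphi_\lambda(t,r)=(1-\omega_\lambda(t))\,\kappa'(\kappa^{-1}(r))\,\kappa^{-1}(r),\qquad\alpha_\lambda(t,r)=\kappa(e^{-\nu}\kappa^{-1}(r)).$$
Then (L1)–(L3) hold, and the inequality in (L2) holds also at $\xi=0$. If $z$ solves (6), the function $\kappa^{-1}(z(t))\exp(\theta(t)-\int_0^t\omega_\lambda)$ is continuous between impulses, is nonincreasing while positive, and does not increase at impulses. It is therefore nonincreasing, and (L4) follows.

*The zeros in case b).* Fix $\lambda$. ISS forces $f(t,0,0)=0$ for almost all $t$, and $g(\tau_k,0,0)=0$. So there are a locally integrable $\ell$ and constants $\ell_k$ such that, for almost all $t$,
$$|f(t,\xi,\mu)|\le\ell(t)|\xi|,\qquad|g(\tau_k,\xi,\mu)|\le\ell_k|\xi|\qquad(|\mu|\le|\xi|\le1).$$
Take a continuous $\tilde\ell\ge0$ with $\int_0^\infty|\ell-\tilde\ell|\le1$, and define
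$$Q(t,\xi)=\min\{|\xi|,1\}\,\exp\Big(-\theta(t)-\int_0^t\tilde\ell\Big)\prod_{\tau_k\in\gamma\cap(0,t]}(1+\ell_k)^{-1}.$$
For almost all $t$, $Q\ge|\mu|$ implies $D_f^+Q\le(|\ell-\tilde\ell|-1)Q$.

After a jump, $Q$ is at most $e^{-\nu}Q(\tau^-,\xi)$ if $|\xi|\ge1$ or $|\mu|\le|\xi|$. In the remaining case $|\xi|<|\mu|$, and (9) and (11) bound it by $|\xi+g|\le a_1^{-1}(8a_2(|\mu|))$.

The Dini derivative of a maximum is at most the largest Dini derivative of the functions attaining it. Hence $\max\{V,Q\}$ satisfies (9)–(11), with $D_f^+$ in place of $D_f$ and with $a_2$, $\chi$, $\omega$ replaced by
$$\max\{a_2,\mathrm{id}\},\qquad\max\{a_2,\mathrm{id},a_1^{-1}\circ(8a_2)\},\qquad\omega+|\ell-\tilde\ell|.$$
The first two functions do not depend on $\lambda$, and the third has integral at most 2. So we again have an amplitude-free Lyapunov family. Since $V\le a_2(|\xi|)=o(|\xi|)$, the maximum equals $Q$ near each point $(t,0)$ of a strip. It is therefore locally Lipschitz there, and the flow inequality holds also at $\xi=0$.

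*The exceptional times.* In either case, let $V$ now denote the function just constructed, and let $t\notin\gamma$ belong to the exceptional null set. For each $r$, $D_f^+V(t,\cdot,\cdot)$ is bounded on the compact set $\{V(t,\xi)\le r,\ \chi(|\mu|)\le r\}$. Its supremum there is nondecreasing in $r$. Redefine $-\varphi(t,\cdot)$ as a continuous majorant of this supremum. Then (L2) holds at $t$. The function $\varphi$ is still Carathéodory, and the solutions of (6) are unchanged. ∎

As in [1], a switched impulsive system can be regarded as a family indexed by its switching sequences. Part b) thus applies to any class of such sequences when the modes satisfy the stated Lipschitz conditions. The resulting Lyapunov function may depend on the whole sequence.

The next example shows that $\Sigma_\Lambda^{\rm co}$ cannot in general be replaced by $\Sigma_\Lambda$. It uses the mechanism of Pliś's counterexample to the relaxation theorem [24]. The relevance of convexity to ISS of hybrid systems was pointed out in [8].

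**Example 3.** Let $\gamma=\emptyset$ and $\delta(r)=\sqrt{\operatorname{dist}(r,\mathbb Z)}$. Consider the continuous system on $\mathbb R\times\mathbb R^2$
$$\dot x=-x\,(\delta(x)+|y|),\qquad\dot y=-y+x\,(\cos u,\sin u).$$
Along any solution, $|x|$ is nonincreasing. It cannot equal a nonzero constant on an interval, since this would require both $y\equiv0$ and $|\dot y|=|x|$. Hence $|x|$ is a positive integer at only finitely many instants.

The function $G(r)=\int_1^r ds/(s\delta(s))$ is an increasing homeomorphism from $(0,\infty)$ onto $\mathbb R$. While $x\ne0$, and away from those instants, $G(|x|)$ is locally absolutely continuous with derivative at most $-1$. Thus
$$|x(t)|\le G^{-1}\big(G(|x(t_0)|)-(t-t_0)\big)\qquad\text{if }x(t_0)\ne0.$$
Also $|y(t)|\le e^{-(t-t_0)}|y(t_0)|+\int_{t_0}^te^{-(t-s)}|x(s)|\,ds$. The state therefore obeys a $\mathcal{KL}$ bound independent of the input, and the system is ISS.

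However, the convex hull of $\{(\cos\mu,\sin\mu):|\mu|\le2\}$ contains the origin. So every point $(k,0)$ with $k\in\mathbb N$ is an equilibrium of (2) with $w\equiv2$. The relaxation is not ISS, and by Theorem 3.2 no Lyapunov family exists. ∘

## V. Remaining Proofs

### A. Proofs of Lemma 2.2 and Proposition 2.3

*Proof of Lemma 2.2.* For $i\in\mathbb Z$ choose $T_i\ge1$ with $\beta(2^{i+1},T_i)\le2^i$. Choose $a\in\mathcal K_\infty$ with $a(2^{i+1})=e^{T_i+1}a(2^i)$ for all $i$. Let $2^j<v(t)\le2^{j+1}$, and put $S_i=\sum_{k=j}^i(T_k+1)$ and $s_j=t$.

Suppose that $s_i\in[t_0,t]$ satisfies $v(s_i)>2^i$ and $\theta(t)-\theta(s_i)\le S_{i-1}$. There are two cases.

- If $\theta(s_i)-\theta(t_0)\le T_i+1$, put $s=t_0$ and $R=\max\{\beta(v(t_0),0),\rho(\|w\|_{(t_0,t]})\}$. Then $R>2^i$ by (5), and we stop.
- Otherwise choose $s\in[t_0,s_i]$ with $T_i\le\theta(s_i)-\theta(s)\le T_i+1$. This is possible because $\theta$ is right-continuous with jumps of size at most 1. If $R:=\rho(\|w\|_{(s,t]})>2^i$, we stop. If not, (5) gives $v(s)>2^{i+1}$, and we continue with $s_{i+1}=s$.

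Since $T_i\ge1$, the process stops. At that point $R>2^i$ and $\theta(t)-\theta(s)\le S_i$. Hence
$$a(v(t)/2)\le a(2^j)=e^{-S_i}a(2^{i+1})\le e^{-(\theta(t)-\theta(s))}a(2R).$$
The lemma follows with $\hat\beta(r,s)=2a^{-1}\big(e^{-s}a(2\max\{\beta(r,0),\rho(r)\})\big)$. ∎

*Proof of Proposition 2.3.* For a), apply Lemma 2.2 to $v(t)=h(t,x(t))$, with $\beta(\kappa(\cdot),\cdot)$ in place of $\beta$. Then use $v(t_0)\le\beta(h^o(t_0,x(t_0)),0)$.

For b), we use two classical results on compact time intervals [25, Chapter 2].

- *Filippov's selection theorem:* every solution of $\dot x\in f(t,x,B_{w(t)})$ solves $\dot x=f(t,x,u)$ for a measurable $u$ with $|u|\le w$.
- *The Filippov–Ważewski theorem:* if $f$ is Lipschitz, every solution of $\dot x\in\operatorname{co}f(t,x,B_{w(t)})$ is a uniform limit of solutions of $\dot x\in f(t,x,B_{w(t)})$ with the same initial value.

The first result settles the convex case. In the Lipschitz case, Gronwall's inequality holds with one constant for all inputs with $|u|\le w$. The approximating solutions can therefore be started from any sequence of points of the initial strip that converges to the given initial point, using zero input before $t_0$. Continuity of $g$ carries the approximation across each impulse. We obtain:

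**(A)** If $f$ is Lipschitz, the endpoint of a solution of (2) on a compact interval is the limit of endpoints of solutions of (1) with $|u|\le w$, issuing from any such sequence.

The right-hand sides of (3) and (4) are monotone in $w$, and $h$ is continuous. Applying (A) with a constant sequence transfers both estimates to (2). ∎

### B. Proof of Proposition 3.3

Let $X$ be the topological disjoint union of the strips. The point $(\tau_{k+1},\xi)$ of $X_k$ is written $(\tau_{k+1}^-,\xi)$. On $X_k$ put $\theta=t+\nu k$. Then $\theta$, $h$ and $h^o$ are continuous on $X$.

For $\sigma\ge0$, a *$\sigma$-chain* is a finite, possibly empty, concatenation of moves of three kinds:

- a *flow* within one strip, along an absolutely continuous solution of $\dot x\in\operatorname{co}\{f(t,x,\mu):e^\theta\chi(|\mu|)\le\sigma\}$;
- a *jump* from $(\tau^-,\xi)$ to $(\tau,\xi+g(\tau,\xi,\mu))$, with $e^{\theta(\tau)}\chi(|\mu|)\le\sigma$;
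- a *kick* from $(t,\xi)$ to any point $(t,\xi')$ of the same strip.

The *cost* of a chain is the sum of $|\xi'-\xi|$ over its kicks. A chain without kicks is a *$\sigma$-path*. Define
$$d(p,q)=\inf\{\sigma:\text{there is a }\sigma\text{-path from }p\text{ to }q\}\in[0,\infty].$$
Then $d(p,p)=0$ and $d(p,q')\le\max\{d(p,q),d(q,q')\}$. We call $W:X\to\mathbb R_{\ge0}$ *admissible* if
$$W(q)\le\max\{W(p),d(p,q)\}\qquad\text{for all }p,q\in X.\tag{14}$$

Put $A=e^\theta a_1(h)$ and $A^o=e^\theta a_2(h^o)$. A $\sigma$-path is a solution of (2) with $w=\chi^{-1}(\sigma e^{-\theta})$. For this input, $\chi(\|w\|_{(s,t]})\le\sigma e^{-\theta(s)}$. Thus (8) gives
$$A(q)\le\max\{e^{\theta(p)-\theta(q)}A^o(p),\,d(p,q)\}.\tag{15}$$
Endpoints of the form $(\tau^-,\xi)$ are covered by continuity. If $p$ is such a point, prepend a short zero-input flow arriving at $p$. If $q$ is such a point, stop slightly earlier.

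We shall find a continuous admissible function between $A/2$ and $A^o$, and then smooth it.

**Lemma 5.1.** Suppose there are $\sigma_i$-chains from $p_i$ to $q_i$ whose costs tend to zero. Suppose also that $p_i\to p$, $\sigma_i\to\sigma<\infty$, and the times of the $q_i$ are bounded. Then a subsequence of $(q_i)$ converges to a point $q$ reached from $p$ by a $\sigma$-path. In particular, $d$ is lsc, and its infimum is attained when finite.

*Proof.* Passing to a subsequence, all chains cross the same finite set of impulse times. Their jump inputs are bounded and $g$ is continuous. By induction on the number of jumps, it suffices to treat chains within one strip.

Write $p_i=(s_i,\xi_i)\to(s,\xi)$ and $q_i=(t_i,\zeta_i)$. Let $x_i$ be the state along the $i$th chain, and let $\delta_i$ be its cost. Remove the kicks by setting $y_i(t)=\xi_i+\int_{s_i}^t\dot x_i$. Then $|x_i-y_i|\le\delta_i$ and $|\zeta_i-y_i(t_i)|\le\delta_i$.

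For each integer $R>\sup_i|\xi_i|$, let $t_i^R$ be the first time at which $|y_i|=R$, or $t_i$ if there is none. Let $y_i^R$ equal $y_i$ on $[s_i,t_i^R]$ and be constant on either side. For fixed $R$, the derivatives of these functions have a common integrable bound. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that $t_i^R\to t^R$ and $y_i^R\to y^R$ uniformly, for every $R$.

For $s<r<r'<t^R$ and $\eta\in\mathbb R^n$, dominated convergence gives
$$\eta\cdot(y^R(r')-y^R(r))\le\int_r^{r'}\max\{\eta\cdot f(t,y^R(t),\mu):e^\theta\chi(|\mu|)\le\sigma\}\,dt.$$
Differentiating, for a countable dense set of $\eta$, shows that $y^R$ is a $\sigma$-path on $[s,t^R]$. These paths extend one another as $R$ increases.

If $|y^R(t^R)|=R$ for all $R$, their union contradicts Assumption 2 i). Hence $|y^R(t^R)|<R$ for some $R$. For that $R$ we have $t_i^R=t_i$ for large $i$, and so $q_i\to(t^R,y^R(t^R))$. ∎

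**Lemma 5.2.** There are admissible functions $U_-$ and $U_+$, respectively usc and lsc, with $A/2\le U_-\le U_+\le A^o$.

*Proof.* Define
$$U(q)=\inf_p\max\{A^o(p),d(p,q)\}.$$
This function is admissible. By (15) and the choice $p=q$, it satisfies $A\le U\le A^o$.

Suppose first that $h^o$ is proper. Let $q_i\to q$ and $U(q_i)\to c$, and choose nearly optimal points $p_i$. Their times and the values $h^o(p_i)$ are bounded, so a subsequence converges to some $p$. Since $d$ is lsc, $\max\{A^o(p),d(p,q)\}\le c$. Thus $U$ is lsc, and we take $U_+=U$.

Suppose instead that $f$ is Lipschitz. Let $U_+$ be the largest lsc function below $U$. Then $A\le U_+$, because $A$ is continuous. Given a $\sigma$-path from $p$ to $q\ne p$, choose $p_i\to p$ with $U(p_i)\to U_+(p)$. By (A), there are $q_i\to q$ with $d(p_i,q_i)\le\sigma$. Passing to the limit in $U(q_i)\le\max\{U(p_i),\sigma\}$ shows that $U_+$ is admissible.

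Next define
$$U_-(p)=\sup\{A(q)/2:\ d(p,q)\le A(q)/2\}.$$
Taking $q=p$ gives $U_-\ge A/2$. If $d(p,q)\le A(q)/2$, then $A(q)\le U_+(q)\le\max\{U_+(p),A(q)/2\}$. Hence $A(q)\le U_+(p)$, and so $U_-\le U_+$.

To check admissibility, let $d(p',q)\le A(q)/2$. Either $A(q)/2\le d(p,p')$, or else $d(p,q)\le A(q)/2$ and thus $A(q)/2\le U_-(p)$. It follows that $U_-(p')\le\max\{U_-(p),d(p,p')\}$.

Finally, let $p_i\to p$ and $U_-(p_i)\to c>0$. The limit is finite because $U_-\le A^o$. Choose $q_i$ with $d(p_i,q_i)\le\sigma_i:=A(q_i)/2$ and $\sigma_i\to c$. By (15), for large $i$,
$$2\sigma_i\le e^{\theta(p_i)-\theta(q_i)}A^o(p_i).$$
So the times of the $q_i$ are bounded. Lemma 5.1 gives $q$ with $d(p,q)\le c=A(q)/2$. Thus $U_-(p)\ge c$, and $U_-$ is usc. ∎

**Lemma 5.3.** Let $K\subset X$ be compact. Let $\psi_-,\psi_+:K\to\mathbb R_{\ge0}$ be respectively usc and lsc, with
$$\psi_-(q)\le\max\{\psi_+(p),d(p,q)\}\qquad(p,q\in K).\tag{16}$$
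For each $\epsilon>0$ there is a continuous admissible $Y$ with $\psi_--\epsilon\le Y\le\psi_+$ on $K$. Moreover, there is $L$ such that on each compact cylinder $J\times B_R\subset X_k$,
$$|Y(t,\xi)-Y(t',\xi')|\le L|\xi-\xi'|+L\Big|\int_t^{t'}\ell\Big|\tag{17}$$
for some integrable function $\ell\ge1$ on $J$.

*Proof.* Let $M=\max_K\psi_-$ and $L\ge M+1$. For $p\in X_k$ put
$$\psi_L(p)=\min\Big\{M,\ \inf_{p'\in K\cap X_k}\big(\psi_+(p')+L|p-p'|\big)\Big\}.$$
This function is $L$-Lipschitz on each strip. Define
$$Y_L(q)=\inf\max\{\psi_L(p)+L\delta,\ \sigma\},$$
where the infimum runs over all $p$, all $\sigma$, and all $\sigma$-chains from $p$ to $q$, and $\delta$ is the cost of the chain.

The empty chain gives $Y_L\le\psi_L$. Hence $Y_L\le M$ everywhere and $Y_L\le\psi_+$ on $K$. Appending a path shows that $Y_L$ is admissible. Appending a kick shows that it is $L$-Lipschitz in $\xi$.

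*Regularity in time.* Only chains with $\sigma\le M+1$ and $\delta\le1$ matter in the infimum. Put
$$\ell(t)=1+\max\{|f(t,\xi,\mu)|:|\xi|\le R+2,\ \chi(|\mu|)\le M+1\}.$$
By subdivision, it suffices to consider $\xi\in B_R$ and $t<t'$ in $J$ with $I:=\int_t^{t'}\ell<1$. A zero-input flow from $(t,\xi)$ to time $t'$, followed by a kick back to $\xi$, gives $Y_L(t',\xi)\le Y_L(t,\xi)+LI$.

Conversely, take a relevant chain ending at $(t',\xi)$. Traced backwards in $X_k$ as far as time $t$, it stays in $B_{R+2}$. If it passes through a point of $X_k$ with time $t$, replace its remaining part by one kick to $(t,\xi)$. This raises the cost by at most $I$. Otherwise the chain starts at some $(s,\zeta)\in X_k$ with $s>t$, and
$$Y_L(t,\xi)\le\psi_L(t,\xi)\le\psi_L(s,\zeta)+L(s-t)+L\Big(\delta+\int_s^{t'}\ell\Big)\le\psi_L(s,\zeta)+L\delta+LI.$$
Taking the infimum over chains gives $Y_L(t,\xi)\le Y_L(t',\xi)+LI$. This proves (17), and hence continuity.

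*The lower bound.* Suppose that $Y_L(q_L)<\psi_-(q_L)-\epsilon$, with $q_L\in K$, along a sequence $L\to\infty$. Then there are $\sigma_L$-chains from points $p_L$ to $q_L$, with costs at most $M/L$, such that
$$\max\{\psi_L(p_L),\sigma_L\}<\psi_-(q_L)-\epsilon.$$
Since $\psi_L(p_L)<M$, there is $p_L'\in K$ in the same strip with $|p_L-p_L'|\le M/L$ and $\psi_+(p_L')<\psi_-(q_L)-\epsilon$.

Pass to a subsequence with $p_L'\to p$, $q_L\to q$ and $\sigma_L\to\sigma$. By Lemma 5.1, $d(p,q)\le\sigma$. Semicontinuity now gives $\max\{\psi_+(p),d(p,q)\}\le\psi_-(q)-\epsilon$, contrary to (16). So $Y=Y_L$ has the required properties for large $L$. ∎

**Lemma 5.4.** There is a continuous admissible $W$ with $A/2\le W\le A^o$.

*Proof.* Let $K_j=\{(t,\xi)\in X:t\le j,\ |\xi|\le j\}$. We construct continuous admissible functions $W_j$ with
$$U_--2^{-j}\le W_j\le U_+\qquad\text{on }K_j.$$
Lemma 5.3 with $\psi_\pm=U_\pm$ gives $W_1$. Given $W_j$, define
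$$\psi_-=\max\{U_-,W_j\},\qquad\psi_+=\min\{U_+,W_j+2^{-j}\}\qquad\text{on }K_j,$$
and $\psi_\pm=U_\pm$ on $K_{j+1}\setminus K_j$. Since $K_j$ is closed, $\psi_-$ is usc and $\psi_+$ is lsc.

We check (16). Since $U_-\le\psi_+$ and $U_-$ is admissible, $U_-(q)\le\max\{\psi_+(p),d(p,q)\}$. For $q\in K_j$ we also have
$$W_j(q)\le U_+(q)\le\max\{U_+(p),d(p,q)\}\quad\text{and}\quad W_j(q)\le\max\{W_j(p),d(p,q)\}.$$
Together these inequalities give (16).

Lemma 5.3 on $K_{j+1}$, with $\epsilon=2^{-j-1}$, yields $W_{j+1}$. It satisfies the required bounds, and $|W_{j+1}-W_j|\le2^{-j}$ on $K_j$. Thus $(W_j)$ converges locally uniformly. Its limit is continuous, admissible, and lies between $U_-$ and $U_+$. ∎

**Lemma 5.5.** Let $W$ be continuous and admissible, let $S\subset X_k\cap\{W>0\}$ be compact, and let $\epsilon>0$. There are a function $Z$, smooth near $S$, and $\omega\ge0$ with $\int\omega\le\epsilon$, such that for all $(t,\xi)\in S$,
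$$|Z(t,\xi)-W(t,\xi)|\le\epsilon,\qquad D_fZ(t,\xi,\mu)\le\omega(t)\quad\text{if }e^\theta\chi(|\mu|)\le W(t,\xi)/2.$$

*Proof.* We may assume that $\epsilon\le\frac12\min_SW$. Choose $K=J\times B_R\subset X_k$, with $J$ a nondegenerate compact interval and $S\subset J\times B_{R-1}$. Let $P=\{\mu:\chi(|\mu|)\le\max_KW\}$. Lemma 5.3 with $\psi_\pm=W$ gives an admissible $Y$ satisfying (17) and $W-\epsilon/2\le Y\le W$ on $K$.

By (17), $Y$ is absolutely continuous along coordinate lines, has integrable first derivatives, and satisfies $|\nabla_\xi Y|\le L$. It becomes Lipschitz after the change of time $t\mapsto\int^t\ell$. This change is differentiable almost everywhere and has a Lipschitz inverse. Hence $Y$ is differentiable almost everywhere in $K$.

The map $t\mapsto f(t,\cdot,\cdot)$ is Bochner integrable from $J$ into the separable space $C(B_R\times P;\mathbb R^n)$. Let $t$ be one of its Lebesgue points, and let $(t,\xi)$ be an interior point of $K$ at which $Y$ is differentiable. Suppose that $e^\theta\chi(|\mu|)<Y(t,\xi)$. A solution from $(t,\xi)$ with constant input $\mu$ then has right derivative $f(t,\xi,\mu)$ at $t$. For a short time it is a $\sigma$-path with $\sigma=Y(t,\xi)$, so $Y\le Y(t,\xi)$ along it by (14). Therefore, almost everywhere in $K$,
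$$D_fY(t,\xi,\mu)\le0\qquad\text{for all }\mu\text{ with }e^\theta\chi(|\mu|)<Y(t,\xi).\tag{18}$$

Extend $Y|_K$ to $\mathbb R\times B_R$ by keeping it constant in time on either side of $J$. Let $\bar f=f$ for $t\in J$ and $\bar f=0$ otherwise. Then $D_{\bar f}Y=0$ almost everywhere for $t\notin J$.

Let $Z=\varrho_\delta*Y$, where $\varrho_\delta$ is a nonnegative mollifier in $(t,\xi)$ of radius $\delta<1$. For small $\delta$, $|Z-W|\le\epsilon$ on $S$. If $(t,\xi)\in S$ and $e^\theta\chi(|\mu|)\le W/2$, then $Y-e^\theta\chi(|\mu|)\ge\epsilon/2$ at $(t,\xi)$. By uniform continuity on $K\times P$, one small $\delta$ keeps this difference positive at all points of $K$ within distance $\delta$, for all such $(t,\xi,\mu)$. Averaging (18) gives
$$
D_fZ(t,\xi,\mu)\le\omega(t):=L\int\varrho_\delta(s,y)\max_{\xi'\in B_{R-1},\,\mu'\in P}\big|\bar f(t,\xi',\mu')-\bar f(t-s,\xi'-y,\mu')\big|\,ds\,dy.
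$$
Finally, $\int\omega\to0$ as $\delta\to0$. For the shift in time, this is continuity of translations in $L^1(\mathbb R;C(B_R\times P;\mathbb R^n))$. For the shift in space, it follows from dominated convergence. ∎

*Proof of Proposition 3.3.* Let $W$ be given by Lemma 5.4, and let $O=\{W>0\}$. Take a smooth, locally finite partition of unity $\{\eta_j\}$ on $O$, each $\eta_j$ having compact support $S_j\subset O$ within one strip. Put $r_j=\min_{S_j}W>0$. Choose an integrable $\ell_j\ge0$ such that $|D_f\eta_j(t,\xi,\mu)|\le\ell_j(t)$ whenever $(t,\xi)\in S_j$ and $\chi(|\mu|)\le\max_{S_j}W$.

Let $c_k=\frac14+2^{-k-2}$. Choose $\epsilon_j>0$ such that
$$\epsilon_j\le(c_k-c_{k+1})r_j\quad\text{if }S_j\subset X_k,\qquad\quad 2\sum_j\frac{\epsilon_j}{r_j}\Big(1+\int\ell_j\Big)\le\varepsilon.$$
Let $Z_j,\omega_j$ be given by Lemma 5.5 for $S_j$ and $\epsilon_j$. Define
$$Z=\sum_j\eta_jZ_j,\qquad\omega=2\sum_j\frac{\omega_j+\epsilon_j\ell_j}{r_j}.$$
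Then $\int\omega\le\varepsilon$. We redefine $\omega$ as zero on the null set where it is infinite, and exclude those times from the flow inequality.

Set $\widetilde W=\frac12(c_k+c_{k+1})Z$ on $O\cap X_k$, and $\widetilde W=0$ outside $O$. On $O\cap X_k$ we have $|Z-W|\le(c_k-c_{k+1})W$. Since $c_k+c_{k+1}\le1$, it follows that
$$\tfrac14W\le c_{k+1}W\le\widetilde W\le c_kW\le\tfrac12W\qquad\text{on }X_k.\tag{19}$$
Thus $V=e^{-\theta}\widetilde W$ is continuous on $X$, is smooth where it is positive, and satisfies (9). Using its values on $X_k$ for $t\in[\tau_k,\tau_{k+1})$, we obtain an element of $\mathcal V_+(\gamma)$.

Suppose that $V>0$ and $V\ge\chi(|\mu|)$ at $(t,\xi)$. Then $e^\theta\chi(|\mu|)\le W/2$ by (19). Since $\sum_jD_f\eta_j=0$,
$$
D_fZ=\sum_j\eta_jD_fZ_j+\sum_j(Z_j-W)D_f\eta_j\le\sum_{j:\,(t,\xi)\in S_j}(\omega_j+\epsilon_j\ell_j)\le\tfrac12\,\omega W.
$$
Hence $D_f\widetilde W\le\frac14\omega W\le\omega\widetilde W$, which is (10).

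Finally, let $p=(\tau_k^-,\xi)\in X_{k-1}$ and $q=(\tau_k,\xi+g(\tau_k,\xi,\mu))\in X_k$. Then $d(p,q)\le e^{\theta(q)}\chi(|\mu|)$. By (14) and (19),
$$\widetilde W(q)\le c_kW(q)\le\max\{c_kW(p),\,e^{\theta(q)}\chi(|\mu|)\}\le\max\{\widetilde W(p),\,e^{\theta(q)}\chi(|\mu|)\}.$$
Dividing by $e^{\theta(q)}=e^\nu e^{\theta(p)}$ gives (11). ∎

## VI. Conclusions

Under Assumptions 1 and 2, the scalar comparison method, with Lyapunov functions that are locally Lipschitz away from their zeros, characterizes fading-memory ISS of the relaxed family. Allowing these functions to depend on an input bound gives a characterization of its two-measure ISS. For standard weak or strong ISS of locally Lipschitz families, the hypotheses of [1, Theorem 3.1] are necessary as they stand. Our converses do not cover discontinuous jump maps or systems whose relaxed solutions escape in finite time.
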